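# Continuum Limits of Markov Chains with Polylogarithmic Buffer Size, with Application to Network Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study Markov chains that model the queues of a $d$-dimensional grid network with $N$ nodes per side, buffer size $M$, and sinks on the boundary. Zhang, Chong, Hannig, and Estep approximated such chains by a partial differential equation (PDE), with $M$ exceeding an unspecified function of $N$. We show that $M\ge(\log N)^{1300}$ is enough, and that the uniform error is then $O(1/N+\sqrt{\log N/M})$ almost surely. We assume that the protocol is local, analytic in the queue lengths, and reflection symmetric up to a bias of order $1/N$, and that the PDE has a smooth solution satisfying a von Neumann stability condition. No gradient structure, monotonicity, or invariant measure is used. For their wireless sensor network, the stability condition holds exactly when the solution stays below $1/(2d-1)$. For that network, with a nonzero smooth solution and $(\log N)^{1300}\le M\le N^4$, the term $\sqrt{\log N/M}$ cannot be improved, and uniform convergence is impossible unless $M/\log N\to\infty$.

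**Index Terms**—Continuum limit, Markov chain, nonlinear diffusion, non-gradient system, buffer size, wireless sensor network.

## I. Introduction

Replacing a large network by a PDE involves two limits: the number $N$ of nodes per side grows, and so does the buffer size $M$. Whether the PDE describes a given network depends on how large $M$ must be relative to $N$.

The main theorem of Zhang, Chong, Hannig, and Estep [1] (see also [2]) bounds the uniform distance between the normalized chain and the PDE solution by the consistency error of the associated difference scheme. It assumes uniformly bounded linearized error operators. It also takes $M$ sufficiently large for each $N$, and its weak convergence argument gives no relation between the two.

In this paper we prove, for local, analytic, reflection-symmetric protocols on a cube with a smooth and stable PDE solution, that the error is
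$$O\Big(\gamma_N+N^{-2}\log N+\sqrt{\log N/M}\Big)\quad\text{whenever }M\ge(\log N)^{1300}.$$
Here $\gamma_N=O(1/N)$ is the interior consistency error. The operator bound assumed in [1] is derived from a condition on a trigonometric polynomial. Our class is narrower than the abstract class of [1], but it contains the network of [1] in every dimension, with variable diffusion, convection, Poisson arrivals, and sinks. The result is asymptotic, and the exponent 1300 has not been optimized.

Section II introduces a holomorphic substitute for a random choice. Section III uses it to prove the convergence theorem. Section IV applies the theorem to the wireless network and proves a lower bound. For that network, under the same smoothness and stability assumptions and with a nonzero solution, the $O(1/N)$ rate stated in [1] holds exactly when $M$ is at least of order $N^2\log N$.

A logarithmic condition is classical when the diffusion is linear: Blount [3] proved uniform convergence for a reaction-diffusion chain when $M/\log N\to\infty$. For nonlinear diffusion, Bansaye, Moussa, and Muñoz-Hernández [4] treat repulsive random walks with $M\gg N^2$ (see [5] for a non-conservative extension), and Gess and Heydecker [6] treat a zero-range process under a polynomial relation between $M$ and $N$. These works use integral norms, and their mean currents are discrete gradients. The current of the wireless network is not a gradient when $d\ge2$. The non-gradient theory of [7], [8] needs no large parameter $M$, but relies on explicit reversible measures. To our knowledge, no earlier result gives uniform convergence for general non-gradient chains with polylogarithmic $M$.

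The closest method is the renormalization group of Bricmont and Kupiainen [9]. From it we take the idea of writing a random conservative map at each scale as heat flow plus a divergence, whose mean is controlled by symmetry. They treat smooth maps and data of small total mass, with a linear limit. Our chain is integer valued, has density of order one, and has a nonlinear limit.

## II. A Holomorphic Version of a Random Choice

A node that transmits with probability $x$ is usually represented by the indicator of $\{U\le x\}$, which has no useful derivative in $x$. In this section we replace it by a complex random variable that has the same moments and is holomorphic in $x$.

**Lemma 1.** Let $\mathcal A\subset\mathbb C$ be finite, let $C_0>1$, and let $U$ be uniform on the unit circle. There is a bounded function $W(q,U)$, holomorphic in $q$ on $\{q\in\mathbb C^{\mathcal A}:\sum q_a=1,\ \sum|q_a|<C_0\}$, such that for every polynomial $\Phi$,
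$$E\,\Phi(W(q,U))=\sum_a q_a\Phi(a).$$

*Proof.* For large $|y|$ put $\psi(y)=y\exp\sum_aq_a\log(1-a/y)$. Uniformly in $q$, we have $\psi(y)-y=O(1)$ and $\psi'(y)-1=O(|y|^{-2})$. Fix a large $R$. For $|\zeta|$ near $R$, the map $y\mapsto\zeta+y-\psi(y)$ contracts the disc $|y-\zeta|\le R/2$. Its fixed point solves $\psi(y)=\zeta$ and is holomorphic in $(q,\zeta)$. Let $W$ be this point for $\zeta=RU$.

As $\zeta$ goes around its circle, $W$ winds once around each $a\in\mathcal A$. Moreover $d\zeta/\zeta=\sum_aq_a\,dW/(W-a)$. Cauchy's formula gives the claim. ∎

For positive $q$ this is the classical sweeping of a measure onto a level curve of its logarithmic potential. Complex processes with prescribed moments also occur in the Poisson representation [10].

To see why such a tool is needed, note that queue fluctuations of size $M^{-1/2}$ produce nonlinear currents of size $1/M$. Over the diffusive time scale, a current can move the profile by $N$ times its size, so an estimate by absolute values requires $M\gg N$. We must instead show that these currents cancel at every scale. Holomorphy supplies the required Lipschitz bounds through Cauchy's estimates.

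## III. Continuum Limits of Markov Chains

In this section we first compare a deterministic sequence with the PDE, and then compare the chain with that sequence.

### A. General Setting

Let $\mathcal D=[0,1]^d$, $V=\{1,\dots,N\}^d$, and $\bar V=\{0,\dots,N+1\}^d$. Fix $T>0$ and set
$$ds=\frac1{N+1},\quad h=\frac1M,\quad dt=h\,ds^2,\quad K_N=\lfloor T/dt\rfloor,\quad L=\lceil\log N\rceil .$$
Node $n\in V$ has queue length $X(k,n)$ at step $k$, and $x=X/M$. All other points of $\mathbb Z^d$ are sinks, where $x$ is held at zero.

Fix $C^3$ functions $b,c$ (vector valued) and $g\ge0$ on $\mathbb R^d$. Point $n$ carries the parameters $b_n=b(n\,ds)$ and $c_n=ds\,c(n\,ds)$. One step consists of the following translation-invariant rules, with a fixed range $R_0$.

1. Every point $n$ independently chooses an action $a$ from a finite set, with probability $q_a$. This is a function of the values $(x_m,b_m,c_m)$ for $|m-n|\le R_0$.
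2. The actions within distance $R_0$ of $n$ determine whether $n$ passes one message to a nearest neighbor, and to which.
3. Node $n$ receives an independent Poisson number $G(k,n)$ of new messages, with mean $ds^2g(n\,ds)$.

The $q_a$ sum to one identically. They are real analytic near the set of arguments with $x_m\in[0,1]$, $b_m\in b(\mathcal D)$, $c_m=0$, and they are nonnegative for the parameters in use when $0\le x\le1$. If a queue ever exceeds $M$, the chain may be continued arbitrarily.

Let $Y_i(k,n)$ be the net number of messages passed from $n$ to $n+e_i$, and let $J_i(x)(n)$ be its mean. Write $\nabla_i u(n)=u(n+e_i)-u(n)$ and $\operatorname{div}Y(n)=\sum_i(Y_i(n)-Y_i(n-e_i))$. On $V$,
$$X(k+1)=X(k)+F_k,\qquad F_k=-\operatorname{div}Y(k)+G(k),\tag{1}$$
and $F_k$ has conditional mean $f(x)=-\operatorname{div}J(x)+ds^2g$.

We impose two conditions on the protocol, both as identities between analytic functions.

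- **(A1)** The probability that $n$ passes a message to a given neighbor vanishes when $x_n=0$.
- **(A2)** If $c=0$ and $b$ is constant, reflecting $x$ in a coordinate hyperplane reflects the joint law of the transfers.

Let $\Theta_i(t,s,\epsilon)$ be $J_i(\cdot)(0)$ evaluated at $x_m=z(t,s+\epsilon m)$, $b_m=b(s+\epsilon m)$, and $c_m=\epsilon c(s+\epsilon m)$. By (A2), $\Theta_i(t,s,0)=0$. The limiting PDE is
$$\dot z=-\sum_i\partial_{s_i}\partial_\epsilon\Theta_i\big|_{\epsilon=0}+g,\qquad z=0\text{ on }\partial\mathcal D.\tag{2}$$

Let $\mathcal L$ be the linearization of $-\operatorname{div}J$ on $\mathbb Z^d$ at a constant state $\rho$, with constant parameter $\bar b$ and $c=0$. It is a convolution. Its symbol $\hat{\mathcal L}$ is real, even in each variable, and zero at the origin. Our remaining assumptions are as follows.

- **(A3)** Equation (2) has a solution $z\in C^3([0,T]\times\mathcal D)$ with $0\le z<1$.
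- **(A4)** There is $c_0>0$ such that $\hat{\mathcal L}(\omega)\le-c_0|\omega|^2$ on $[-\pi,\pi]^d$ whenever $(\rho,\bar b)=(z(t,s),b(s))$ for some $(t,s)\in[0,T]\times\mathcal D$.

Put $z_N(k,n)=z(k\,dt,n\,ds)$, and assume $|X(0,n)-Mz_N(0,n)|\le1$. Define the residual $u$ and the deterministic sequence $x_N$ by
$$z_N(k+1)=z_N(k)+hf(z_N(k))+dt\,u(k),\tag{3}$$
$$x_N(k+1)=x_N(k)+hf(x_N(k)),\qquad x_N(0)=z_N(0).\tag{4}$$
The *boundary layer* consists of the nodes within distance $2R_0+2$ of a sink. Let $\gamma_N$ be the maximum of $|u|$ outside it.

**Lemma 2.** Under (A1)–(A3), $\gamma_N=O(ds)$, and $u=O(1)$ in the boundary layer.

*Proof.* Extend $z$ to a $C^3$ function near $\mathcal D$. Since $\Theta_i(t,s,0)=0$,
$$\Theta_i(t,s,ds)-\Theta_i(t,s-ds\,e_i,ds)=ds^2\,\partial_{s_i}\partial_\epsilon\Theta_i(t,s,0)+O(ds^3).$$
This proves the first claim.

In the boundary layer we must also replace the extension by zero, and there all nearby values of $z$ are $O(ds)$. By (A1), the part of $J$ that is linear at $x=0$ involves only the two endpoints of the edge. For an edge touching $V$ these endpoint values do not change. Hence $f$ changes by $O(ds^2)$. ∎

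For the rest of this section we assume (A1)–(A4), with $N$ large and $M\ge(\log N)^{1300}$. Constants $C$ do not depend on $N$ or $M$.

We use $\|\cdot\|$ for the maximum norm, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the $\ell^1$ and $\ell^2$ norms, and $\|Z\|_{(p)}=(E\|Z\|^p)^{1/p}$. For $p\ge L$ and a field on $O(N^d)$ sites, $\|Z\|_{(p)}$ is at most $C$ times the largest such norm of a single entry. By Minkowski's inequality, Cauchy's estimates hold in these norms.

For independent centered scalars $Z_i$ and $p\ge2$, we use the Marcinkiewicz–Zygmund and Bernstein inequalities in the forms
$$\Big\|\sum Z_i\Big\|_{(p)}\le C\Big(p\sum\|Z_i\|_{(p)}^2\Big)^{1/2},$$
$$\Big\|\sum Z_i\Big\|_{(p)}\le C\Big(p\sum E|Z_i|^2\Big)^{1/2}+Cp\,\operatorname{ess\,sup}\max_i|Z_i|.$$

### B. Convergence of the Deterministic Sequence to the PDE

For $(\rho,\bar b)$ as in (A4), let $S=I+h\mathcal L$. With $\tau=1+kh$, the kernel of $S^k$ satisfies
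$$|\nabla^lS^k(n)|\le C\tau^{-(d+l)/2}e^{-|n|/\sqrt\tau},\qquad l=0,1,2.\tag{5}$$
Indeed, for $|\eta|\le1$ and small $h$,
$$|1+h\hat{\mathcal L}(\omega+i\eta)|\le\exp\big(h(-c_0|\omega|^2/4+C|\eta|^2)\big).$$
Shifting the contour of the Fourier integral by $\tau^{-1/2}$ along one axis gives (5).

For $\tau\le CN^2$, (5) also holds on the torus $\mathbb T=(\mathbb Z/(2N+2)\mathbb Z)^d$. A function on $V$ has a unique extension to $\mathbb T$ that is odd in each coordinate. The extension vanishes on the *walls* $n_i\in\{0,N+1\}$, and $S$ preserves oddness.

Call $y\in\mathbb R^V$ *$j$-admissible* if $\|y-z_N(j)\|\le L^{-2}$ and $\|\nabla(y-z_N(j))\|\le1/N$, with zero values outside $V$. Let $A(j)$ be any average of the matrices $I+hDf(y)$ over $j$-admissible $y$, and let $A_{j,k}=A(k-1)\cdots A(j)$.

For $j\le k$, put $\Gamma_j^{k,n}=A_{j,k}^T\delta_n$. Let $H_j^{k,n}$ be the restriction to $V$ of $S^{k-j}$ applied to the odd extension of $\delta_n$, with $(\rho,\bar b)=(z_N(k,n),b_n)$. Both are zero for $j>k$. The next lemma is a discrete form of Levi's parametrix method.

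**Lemma 3.** For every seminorm $\mathcal N$ on functions of time and node,
$$\max_{k\le K_N,\,n}\mathcal N(\Gamma^{k,n})\le C\max_{k\le K_N,\,n}\mathcal N(H^{k,n}),$$
with $C$ independent of $\mathcal N$. In particular, $\|A_{j,k}\|\le C$ in the operator norm induced by $\|\cdot\|$.

*Proof.* Fix $(k,n)$. For $j<k$ put $\mathcal E_j=H_j-A(j)^TH_{j+1}$ and $\tau=1+(k-j)h$. Summation by parts gives
$$(Df(y)^TH)(m)=\sum_{\text{edges}}\nabla H\cdot\partial J(y)/\partial x_m .$$
By (A1), edges with both endpoints outside $V$ contribute nothing. So $H$ may be extended oddly rather than by zero.

Freezing the coefficients at $(y(m),b_m)$ and $c=0$ costs $C/N$ times the sum of $|\nabla H|$ near $m$. The frozen operator differs from $\mathcal L$ by an even stencil with zero sum, whose coefficients are $O(|m-n|/N+\tau/N^2+L^{-2})$. Such a stencil acts through second differences. Therefore (5) gives
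$$\|\mathcal E_j\|_1\le Ch\big(N^{-1}\tau^{-1/2}+L^{-2}\tau^{-1}\big).\tag{6}$$

Backward induction in time shows that
$$\Gamma^{k,n}=H^{k,n}-\sum_{j<k}\sum_m\mathcal E_j(m)\Gamma^{j,m}.$$
By (6), $\sum_j\|\mathcal E_j\|_1e^{-C'(k-j)dt}\le C/\sqrt{C'}+C/L$, which is at most $1/2$ for a large constant $C'$. Maximizing $e^{-C'k\,dt}\mathcal N(\Gamma^{k,n})$ proves the inequality. For the last claim take $\mathcal N(v)=\max_j\|v_j\|_1$. ∎

**Lemma 4.** For $k\le K_N$, the vector $x_N(k)$ is $k$-admissible, and
$$\|x_N(k)-z_N(k)\|\le C(\gamma_N+ds^2L).$$

*Proof.* Let $\varepsilon=x_N-z_N$, and assume admissibility before time $k$. For $i<k$ we have $\varepsilon(i+1)=A(i)\varepsilon(i)-dt\,u(i)$, where $A(i)$ is averaged along the segment from $z_N(i)$ to $x_N(i)$. Hence $|\varepsilon(k,n)|\le\mathcal N(\Gamma^{k,n})$, where
$$\mathcal N(v)=dt\sum_{i,m}|v_{i+1}(m)u(i,m)|.$$
Since $H$ vanishes on the walls, (5) with $l=1$ bounds its sum over the boundary layer by $C/\tau$. Thus $\mathcal N(H)\le C(\gamma_N+ds^2L)$. Lemma 3 gives the stated bound, which is $O(1/N)$.

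For the gradient, let $j=\max(0,k-ML^2)$ and use
$$\varepsilon(k,n)=\langle H_j,\varepsilon(j)\rangle-\sum_{j\le i<k}\big(\langle\mathcal E_i,\varepsilon(i)\rangle+dt\langle H_{i+1},u(i)\rangle\big).$$
Apply this at $n$ and at a neighbor $n'\in\bar V$, freezing the coefficients at $n$ in both cases. Either $\varepsilon(j)=0$, or the two kernels $H_j$ differ by $O(1/L)$ in $\ell^1$. Also $\sum_i\|\mathcal E_i\|_1\le C/L$ by (6). So $\|\nabla\varepsilon(k)\|\le C/(NL)+CL^2ds^2\le1/N$, which closes the induction. ∎

From now on, $A(j)=I+hDf(x_N(j))$.

### C. Expansion Around a Constant State

In this subsection, and until the proof of Theorem 1, we assume $M\le N^{16}$. Set
$$r=L^{-32},\qquad\theta=L^{-70},\qquad\ell_0=\theta N .$$
Then $\sqrt h\le\theta^9$. A *block* is an interval $I=[j,k)$ of steps with $t_I:=h|I|\le\ell_0^2$. We write $\ell_I=(1+t_I)^{1/2}$.

Fix a positive integer $\nu$; the target error probability is $N^{-\nu}$. We first make the arrivals bounded. Let $\Lambda(k,n)$ be independent Poisson variables of mean $\ell_0^{-2}$, truncated at $\nu+d+20$, and let $\bar\Lambda=E\Lambda$. Replace $G(k,n)$ by a sum of $\Lambda(k,n)$ Bernoulli variables with parameter $\alpha_n=ds^2g(n\,ds)/\bar\Lambda=O(\theta^2)$. This preserves $f$ and changes each arrival law by $O(N^{-\nu-d-20})$ in total variation. The two chains can therefore be coupled to agree up to time $K_N$, except with probability $o(N^{-\nu})$.

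Identify the actions with complex numbers, and extend the transfer rule to a polynomial by interpolation. Replace every action and every Bernoulli variable by an independent copy of the variable in Lemma 1. This gives bounded holomorphic versions $\tilde Y,\tilde G,\tilde F$ with the original mixed moments. They are independent across steps and have finite range of dependence in space. Put
$$\mathcal T_k(x,\sigma)=x+hf(x)+\sigma\sqrt h\,\big(\tilde F_k(x)-f(x)\big).\tag{7}$$
For every polynomial $\Phi$ and every state $0\le x\le1$ of the chain,
$$E[\Phi(x(k+1))\mid x(k)=x]=E\,\Phi(\mathcal T_k(x,\sqrt h)).\tag{8}$$

Fix $(\rho,\bar b)$ as in (A4). We consider two *local models*, with data $w=(\xi,\phi,\sigma)$, where $\xi$ and $\phi=(\beta,c,\alpha)$ are complex fields on $\mathbb T$. Both run (7) with state $\rho+\xi$, parameters $(\bar b+\beta,c)$, and Bernoulli parameter $\alpha$.

- The *interior model* runs on $\mathbb T$.
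- The *boundary model* has $\rho=0$ and runs on $V$ with sinks. Here $\xi$ is extended oddly.

We identify $\mathbb T$ with a cube centered on $V$, so that both models use the noise of (7). In each, one step has the form $\xi\mapsto S\xi+\operatorname{div}\mathcal J_{\{k\}}+\mathcal G_{\{k\}}$, where
$$\mathcal J_{\{k\}}=-h(J-J^{\rm lin})-\sigma\sqrt h(\tilde Y-J),\qquad\mathcal G_{\{k\}}=h\bar\Lambda\alpha+\sigma\sqrt h(\tilde G-\bar\Lambda\alpha).\tag{9}$$
Here $J^{\rm lin}$ is the part of $J$ linear in $\xi$ at $\phi=0$, so $J-J^{\rm lin}=O(\|\xi\|^2+\|\phi\|)$.

In the boundary model, (9) is used on $V$ and on the edges touching $V$. We then extend $\mathcal G$ oddly, and extend the $i$th component of $\mathcal J$ evenly in direction $i$ and oddly in the others. The linear part is indeed $S$, because at $\rho=0$ the current $J^{\rm lin}$ involves only the endpoints of an edge.

For $I=[j,k)$, start from $w$ at time $j$ and let $w_i$ be the data at time $i$. The final field is
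$$\xi_I(w)=S^{|I|}\xi+\operatorname{div}\mathcal J_I(w)+\mathcal G_I(w),\qquad\mathcal J_I=\sum_{i\in I}S^{k-1-i}\mathcal J_{\{i\}}(w_i),$$
with $\mathcal G_I$ defined in the same way. We let $S$ act on $w$ through its first component.

If $2^i<|I|\le2^{i+1}$, split $I$ into its last $2^i$ steps $I''$ and the remainder $I'$, and put
$$\mathcal Q_I=\mathcal J_I-S^{|I''|}\mathcal J_{I'}-\mathcal J_{I''}\circ S^{|I'|}.$$
For a single step put $\mathcal Q_I=\mathcal J_I$. All these maps are holomorphic near $w=0$ and vanish there. A superscript $m$ denotes the homogeneous part of degree $m$, a random polynomial defined for all $w$. We use only $1\le m\le L^3$.

**Lemma 5.** Let $I$ be a block and let $n$ be a site, with $n\in\bar V$ if the boundary model is involved. Consider two runs with the same $(\rho,\bar b)$ and noise, whose data have maximum norm at most one and agree within distance $L^5\ell_I$ of $n$. Suppose that they use the same model, or that this ball lies in $V$. Then their values of $\xi_I^m(n)$, and of $\mathcal Q_I^m(n)$, differ by at most $e^{-L^4}$.

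*Proof.* Multiply both data by $\zeta\in\mathbb C$ with $|\zeta|\le N^{-40}$. There are at most $N^{18}$ steps, so by induction $\|\xi\|\le CN^{-22}$ throughout. The terms (9) are then finite-range functions of $\xi$ with Lipschitz constant $CN^{-22}$. Their formulas in the two runs agree within distance $L^5\ell_I-C$ of $n$, since reflection into $\bar V$ does not increase the distance to $n$.

By (5), the operators $S^i$ with $i\le|I|$ are uniformly bounded in the maximum norm with weight $e^{-|\cdot-n|/(2\ell_I)}$. Duhamel's formula shows that the largest weighted difference $D$ between the runs satisfies
$$D\le CN^{18}e^{-L^5/2}+CN^{-4}D.$$
The same estimate then bounds the differences of the three currents defining $\mathcal Q_I$. Cauchy's estimate in $\zeta$ costs a factor $N^{40m}\le e^{40L^4}$. ∎

We measure data and currents by
$$\|w\|_I=\max\Big\{\frac{\sup_{i\ge0}\|S^i\xi\|}{r},\ \frac{\|\phi\|}{r^2},\ \frac{|\sigma|}{r^2},\ \frac{\ell_I\|\nabla\phi\|}{r^2},\ \frac{\ell_I\|c\|}{r^2}\Big\},$$
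$$|\mathcal J|_I=\frac{\|\mathcal J\|}{\ell_I}+\|\operatorname{div}\mathcal J\|.$$
The supremum is comparable to $\|\xi\|$. Also $\|Sw\|_I\le\|w\|_I$, and $\|w\|_B\le\|w\|_I$ for $B\subseteq I$. The following is the central estimate.

**Lemma 6.** In both models, for every block $I$, every $m\le L^3$, and $\|w\|_I\le1$,
$$\big\|\,|\mathcal J_I^m(w)|_I\big\|_{(L^5/m)}\le L^{11}r^2\frac{\sqrt{t_I}}{\ell_I},\qquad\|\mathcal G_I^m(w)\|_{(L^5/m)}\le L^{11}r^2\frac{\sqrt{t_I}}{\ell_I}.\tag{10}$$

*Proof.* An entry of $\mathcal G^m_I$ has mean $O(r^2\bar\Lambda t_I)$. Its centered part is a sum of independent variables bounded by $Cr^2\sqrt h$, with total variance $O(r^4\bar\Lambda t_I)$. Since $\bar\Lambda t_I\le\min(1,t_I)$, Bernstein's inequality gives the second bound.

We prove the first bound by induction on $|I|$, treating the interior model first.

*Step 1: The size of $\mathcal Q$.* We claim that for every interval $B\subseteq I$ and $\|w\|_B\le1$,
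$$\big\|\,|\mathcal Q_B^m(w)|_B\big\|_{(L^5/m)}\le Cr^2\frac{\sqrt{t_B}}{\ell_B},\qquad\|E\mathcal Q_B^m(w)\|\le Cr^2\frac{t_B}{\ell_B}.\tag{11}$$
For one step this follows from (9) and Cauchy's estimate. Otherwise let $y=S^{|B'|}w$ and $\delta=(\operatorname{div}\mathcal J_{B'}(w)+\mathcal G_{B'}(w),0,0)$. Then $\mathcal Q_B=\mathcal J_{B''}(y+\delta)-\mathcal J_{B''}(y)$, so
$$\mathcal Q_B^m=\sum_{a\le m}\sum_{l=1}^a\frac1{l!}\sum_{m_1+\dots+m_l=m-a+l}D^l\mathcal J^a_{B''}(y)[\delta^{m_1},\dots,\delta^{m_l}].$$

The random map $\mathcal J_{B''}$ is independent of $\delta$. By homogeneity, its bound (10) in degree $a$ grows by at most a factor $e$ on the ball of radius $1+L^{-3}$. Condition on $\delta$ and apply Cauchy's estimate on a polydisc. The conditional $(L^5/m)$-norm of the $|\cdot|_{B''}$-norm of each derivative term is at most
$$e\,(lL^3)^l\,L^{11}r^2\frac{\sqrt{t_B}}{\ell_B}\prod_i\|\delta^{m_i}\|_{B''}.$$

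By induction, $\|\delta^{m_i}\|_{B''}$ has $(L^5/m_i)$-norm at most $CL^{11}r\sqrt{t_B}/\ell_B$. Hölder's inequality applies because $\sum m_i\le m$. There are at most $L^{3l}$ choices of $(m_i)$, and $l^l/l!\le e^l$. Summing the geometric series in $l$, and then summing over $a$, gives
$$\big\|\,|\mathcal Q_B^m|_B\big\|_{(L^5/m)}\le CL^{31}r^3\,t_B/\ell_B^2\le r^2t_B/\ell_B^2 .$$
This implies (11).

*Step 2: Cancellation of the mean.* Let $\|w\|_I\le1$. Let $s_B$ and $s_B'$ be $h$ times the numbers of steps of $I$ before and after $B$, and put $w_B=S^{s_B/h}w$. We claim that in the interior model
$$\|E\mathcal Q_B^m(w_B)\|\le CL^8r^2\,t_B\,(1+s_B+t_B)^{-1/2}.\tag{12}$$

First let $w^0$ be spatially constant with $c=0$. The mean of $\mathcal J_B^m(w^0)$ is computed by applying the one-step transition operator repeatedly to the power series $E\mathcal J_{\{k\}}$. That operator depends only on the mixed moments of $\tilde Y$ and $\tilde G$. By Lemma 1 and (A2), it commutes with translations and reflections when $\phi$ is constant and $c=0$. The mean is therefore a constant current that each reflection reverses in the corresponding direction, so it is zero. Since $Sw^0=w^0$, we get $E\mathcal Q^m_B(w^0)=0$.

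Now fix a site $n$. Let $w^0$ be the constant data equal to $w_B(n)$, except that $c$ is set to zero; then $\|w^0\|_B\le1$. Let $\chi$ be a cutoff equal to one within distance $L^5\ell_B$ of $n$, zero beyond twice that distance, and with Lipschitz constant $(L^5\ell_B)^{-1}$. Put $w^1=\chi\cdot(w_B-w^0)$.

By (5), the first component of $w_B$ has gradient at most $Cr(1+s_B)^{-1/2}$. Also $\|\nabla\phi\|,\|c\|\le r^2(1+s_B)^{-1/2}$. Hence
$$\|w^1\|_B\le\kappa:=CL^5\ell_B(1+s_B)^{-1/2}.$$

Suppose $\kappa\le L^{-3}$. The polynomial $\zeta\mapsto E\mathcal Q_B^m(w^0+\zeta w^1)(n)$ vanishes at zero, and by (11) it is bounded by $Cr^2t_B/\ell_B$ for $|\zeta|\le(L^3\kappa)^{-1}$. Schwarz's lemma and Lemma 5 give
$$|E\mathcal Q_B^m(w_B)(n)|\le CL^8r^2t_B(1+s_B)^{-1/2}.$$
If $\kappa>L^{-3}$, this bound already follows from (11). Taking the smaller of this bound and (11) proves (12).

In the boundary model, Lemma 5 transfers (12) to all sites farther than $CL^5\ell_B$ from the walls. At the remaining sites we keep (11).

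*Step 3: Summation over scales.* Iterating the definition of $\mathcal Q$ gives
$$\mathcal J_I^m(w)=\sum_BS^{s_B'/h}\mathcal Q_B^m(w_B),\tag{13}$$
where $B$ ranges over $I$ and all intervals obtained by repeated splitting.

Group these intervals into $O(L)$ levels according to $2^{i-1}<|B|\le2^i$. Within one level they are disjoint, and the numbers $s_B'$ are distinct multiples of $2^ih$. Therefore, within one level,
$$\sum_{s'_B>0}\frac{t_B}{1+s_B'}+\sum_B\frac{t_B}{1+s_B+t_B}\le2\log(1+t_I)\le CL\frac{t_I}{\ell_I^2}.\tag{14}$$

The term with $s_B'=0$ is bounded directly by (11). For the other terms, (5) gives
$$|S^{s_B'/h}\mathcal Q|_I\le C(1+s_B')^{-1/2}\|\mathcal Q\|.$$
It gives an additional factor $CL^5\ell_B(1+s'_B)^{-1/2}$ if $\mathcal Q$ is supported within $CL^5\ell_B$ of the walls.

The centered terms of a level are independent, because each $w_B$ is deterministic. By (11), (14), and the Marcinkiewicz–Zygmund inequality, they contribute at most $CL^3r^2\sqrt{t_I}/\ell_I$. By Step 2, the means contribute at most
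$$CL^8r^2\sum_{s'_B>0}t_B\Big[\frac1{\sqrt{(1+s_B')(1+s_B+t_B)}}+\frac1{1+s_B'}\Big]\le CL^9r^2\frac{t_I}{\ell_I^2}.$$
All levels together give $CL^{10}r^2\sqrt{t_I}/\ell_I$. The constant does not depend on the stage of the induction, so (10) follows for large $N$. ∎

### D. Convergence of the Markov Chain

We now assemble the local models into polynomial approximations of the flow (7). Fix $k\le K_N$ and put $R=L^5\ell_0$.

If $n\in V$ is farther than $6R$ from the sinks, use the interior model with $(\rho,\bar b)=(z_N(k,n),b_n)$. Otherwise use the boundary model, with $\bar b$ the value of $b$ at a nearest point of $\partial\mathcal D$. Let $\chi$ be a $1/R$-Lipschitz cutoff equal to one within $4R$ of $n$ and zero beyond $5R$. Set
$$w^{(n)}(x,\sigma)=\big(\chi(x-\rho),\ \chi\,(b_\cdot-\bar b,\,c_\cdot,\,\alpha_\cdot),\ \sigma\big),$$
extending the first component oddly in the boundary case. For a block $[j,k)$ define
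$$\mathcal P_j(x,\sigma)(n)=\rho+\sum_{m=1}^{L^3}\xi^m_{[j,k)}\big(w^{(n)}(x,\sigma)\big)(n).$$
Thus $\mathcal P_j$ is a random polynomial map that uses only the noise in $[j,k)$, and $\mathcal P_k(x,\sigma)=x$. For real $x$, the vector $\mathcal P_j(x,0)$ is real and deterministic. Put
$$Z_{j,k}=h\sum_{j\le i<k}A_{i+1,k}(\tilde F_i-f)(x_N(i)).$$

**Lemma 7.** On the complex polydisc $\|x-x_N(j)\|\le\theta$, $|\sigma|\le\theta$, we have $\|\mathcal P_j\|_{(L^2)}\le C$ and, for $j<k$,
$$\|\mathcal P_j(x,\sigma)-\mathcal P_{j+1}(\mathcal T_j(x,\sigma),\sigma)\|_{(L^2)}\le C2^{-L^3}.\tag{15}$$
Moreover, for $\|y\|\le\theta/2$,
$$\|\mathcal P_j(x_N(j)+y,\sqrt h)-x_N(k)-A_{j,k}y-Z_{j,k}\|_{(L^2)}\le C\theta^{-2}(\|y\|^2+h).\tag{16}$$

*Proof.* Write $w=w^{(n)}(x,\sigma)$. Lemma 4 and the smoothness of $z,b,c,g$ give $\|w\|_I\le CL^5\theta/r^2\le1/4$ for every block $I$. Let $\Xi_j=\sum_{m\le L^3}\xi^m_{[j,k)}$. By Lemma 6, its $(L^2)$-norm is at most $2r$ on the unit ball. This gives the first bound.

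Let $\mathcal U$ denote step $j$ of the local model. By (9), it maps the ball of radius $1/2$ into the unit ball. The function
$$\zeta\mapsto\Xi_j(\zeta w)-\Xi_{j+1}(\mathcal U(\zeta w))$$
is holomorphic for $|\zeta|\le2$, has $(L^2)$-norm at most one there, and is $O(\zeta^{L^3+1})$ at zero. Its norm at $\zeta=1$ is therefore at most $2^{-L^3}$. The data $\mathcal U(w)$ and $w^{(n)}(\mathcal T_j(x,\sigma),\sigma)$ agree within distance $2R$ of $n$. Lemma 5 now gives (15).

Take the constant and linear Taylor terms of (15) at $(x_N(j),0)$, using Cauchy's estimate, and iterate backward from $\mathcal P_k(x,\sigma)=x$. Since $\|A_{j,i}\|\le C$, we obtain
$$\mathcal P_j=x_N(k),\qquad D_x\mathcal P_j=A_{j,k},\qquad\sqrt h\,\partial_\sigma\mathcal P_j=Z_{j,k}$$
at that point, with errors at most $N^C2^{-L^3}$. Cauchy's bound for the second-order remainder gives (16). ∎

We return to the real chain. Let $\Delta(k)=X(k)/M-x_N(k)$, and let $k_*$ be the first time at which $\|\Delta(k)\|>\theta^5$. Put
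$$p=(\nu+10)L,\qquad\Delta_*=\max_{k\le K_N}\|\Delta(k)1_{\{k_*\ge k\}}\|_{(2p)}.$$

**Lemma 8.** For every block $[j,k)$ with $k\le K_N$, and every real $v$ with $\|v\|_1\le1$,
$$\|\langle v,\Delta(k)-A_{j,k}\Delta(j)\rangle1_{\{k_*\ge k\}}\|_{(2p)}\le\|\langle v,Z_{j,k}\rangle\|_{(2p)}+Cp\theta^3\Delta_*+C\theta^{-2}h.$$

*Proof.* Condition on the past at time $j$, on the event $k_*>j$. Put
$$a=\langle v,x_N(k)+A_{j,k}\Delta(j)\rangle,\qquad\Psi_i(x)=E\big(\langle v,\mathcal P_i(x,\sqrt h)\rangle-a\big)^{2p}.$$
Each $\Psi_i$ is a polynomial. By (8) and (15), $\Psi_i(x(i))$ stopped at $k_*$ is a martingale up to an error $pC^{2p}2^{-L^3}$ per step. The total error is at most $h^{2p}$. On $\{k_*\ge k\}$ its terminal value is $\langle v,\Delta(k)-A_{j,k}\Delta(j)\rangle^{2p}$.

On $\{k_*<k\}$ we need a lower bound, because $\Psi_i$ is a moment of a complex variable. Increments are bounded, so $\|\Delta(k_*)\|\le\theta/2$. At such a real state, Lemma 7 and Cauchy's estimate in $\sigma$ give
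$$\langle v,\mathcal P_i(x,\sqrt h)\rangle-a=D+Z,$$
where $D$ is a real constant and $\|Z\|_{(2p)}\le\eta:=C\sqrt h/\theta$. Consequently
$$|\Psi_i-D^{2p}|\le(|D|+\eta)^{2p}-D^{2p}.$$
If $|D|\ge4p\eta$, this yields $\operatorname{Re}\Psi_i\ge0$. Otherwise $|\Psi_i|\le(5p\eta)^{2p}$.

Optional stopping, followed by averaging over the past, shows that the $2p$th power of the left side of the lemma is at most
$$E\big[|\Psi_j(x(j))|1_{\{k_*>j\}}\big]+(5p\eta)^{2p}P\{k_*\le K_N\}+h^{2p}.$$
By (16), the $2p$th root of the first term is at most $\|\langle v,Z_{j,k}\rangle\|_{(2p)}+C\theta^{-2}(\theta^5\Delta_*+h)$. Markov's inequality gives
$$P\{k_*\le K_N\}\le(K_N+1)(\Delta_*/\theta^5)^{2p}.$$
Since $\sqrt h\le\theta^9$, the root of the second term is at most $Cp\theta^3\Delta_*$. ∎

We can now state and prove the main theorem.

**Theorem 1.** Assume the setting of Section III-A and (A1)–(A4). For every $\nu$ there are $C$ and $N_0$ such that, for all $N\ge N_0$ and all $M\ge(\log N)^{1300}$,
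$$\max_{k\le K_N,\ n\in V}\Big|\frac{X(k,n)}M-z(k\,dt,n\,ds)\Big|\le C\Big(\gamma_N+\frac{\log N}{N^2}+\sqrt{\frac{\log N}M}\Big)$$
with probability at least $1-N^{-\nu}$.

*Proof.* By Lemma 4 it is enough to bound $\Delta$.

Suppose first that $M\le N^{16}$. Partition $[0,K_N)$ into $O(\theta^{-2})$ blocks of $\lfloor M\ell_0^2\rfloor$ steps, the last possibly shorter. Fix $(k,n)$ and write $\Gamma=\Gamma^{k,n}$. Summing over these blocks, cut off at $k$, gives
$$\Delta(k,n)=\langle\Gamma_0,\Delta(0)\rangle+\sum_{[j,j')}\langle\Gamma_{j'},\Delta(j')-A_{j,j'}\Delta(j)\rangle.$$
We have $\|\Gamma_{j'}\|_1\le C$, so Lemma 8 applies to each term. Its leading part is
$$\langle\Gamma_{j'},Z_{j,j'}\rangle=h\sum_{j\le i<j'}\big(\langle\nabla\Gamma_{i+1},\tilde Y-J\rangle+\langle\Gamma_{i+1},\tilde G-E\tilde G\rangle\big).$$

Split the currents into a bounded number of independent families. The Marcinkiewicz–Zygmund and Bernstein inequalities bound the sum of the $(2p)$-norms of the leading parts by $C\sqrt{ph}\,\mathcal N(\Gamma)+C\theta^{-2}ph$, where
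$$\mathcal N(v)=\sum_{\text{blocks }I}\Big(h\sum_{i\in I}\big(\|\nabla v_{i+1}\|_2^2+\bar\Lambda\|v_{i+1}\|_2^2\big)\Big)^{1/2}.$$
By (5), $\|\nabla H_i\|_2^2\le C\tau^{-3/2}$ and $\|H_i\|_2^2\le C\tau^{-1/2}$, with $\tau=1+(k-i)h$. The last two blocks before $k$ thus contribute $O(1)$ to $\mathcal N(H)$, and each earlier block contributes $O(\ell_0^{-1/2})$. Hence $\mathcal N(H)\le C$, and Lemma 3 gives $\mathcal N(\Gamma)\le C$.

Taking the maximum over $n$ and $k$, we obtain
$$\Delta_*\le C\sqrt{ph}+Cp\theta\Delta_*+C\theta^{-4}h,$$
and so $\Delta_*\le C\sqrt{ph}$. By Markov's inequality, except with probability $(K_N+1)e^{-2p}=o(N^{-\nu})$, we have $\|\Delta(k)\|\le e\Delta_*$ for all $k\le\min(k_*,K_N)$. Since $e\Delta_*<\theta^5$, this forces $k_*>K_N$ and proves the bound.

Now suppose that $M>N^{16}$. Use the original arrivals, and stop at the first time $k_*$ with $\|\Delta\|>N^{-5/2}$. For $k\le k_*$, Taylor's formula and $\|A_{j,k}\|\le C$ give
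$$\Delta(k)=h\sum_{i<k}1_{\{k_*>i\}}A_{i+1,k}\big(F_i-f(x(i))\big)+O(h+N^2\cdot N^{-5}).$$
By Burkholder's inequality, each entry of the sum has $(p')$-norm at most $C_{p'}NM^{-1/2}$ for every fixed $p'$. The probability that some entry, for some $k$, exceeds $N^{-3}$ is at most $C_{p'}MN^{d+2}M^{-p'/4}$. This is below $N^{-\nu}$ for large $p'$. Outside this event, $\|\Delta(k)\|\le CN^{-3}$ up to time $k_*$, and hence up to time $K_N$. ∎

Let $X_{pN}$ be the piecewise-constant extension of $X/M$ to $[0,T]\times\mathcal D$. Since $z$ is Lipschitz, Theorem 1 with $\nu=2$, Lemma 2, and the Borel–Cantelli lemma give the following statement.

**Theorem 2.** Under the assumptions of Theorem 1, for any sequence $M_N\ge(\log N)^{1300}$,
$$\sup_{[0,T]\times\mathcal D}|X_{pN}-z|=O\big(1/N+\sqrt{\log N/M_N}\big)\quad\text{almost surely.}$$

## IV. Application to the Modeling of Large Networks

In this section we check the assumptions for the sensor network of [1], and then show that the stochastic error term is of the right order.

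### A. Network Model

Node $n$ transmits with probability $x_n$ and listens otherwise. A transmitter addresses its neighbor in direction $e=\pm e_i$ with probability
$$P_e(n)=b^i(n\,ds)+ds\,c^e(n\,ds),$$
where $b^i>0$ and $\sum_eP_e(n)\le1$. With the remaining probability it addresses no one. A transfer succeeds when the receiver listens and none of its other neighbors transmits.

Put $\Pi_n=\prod_{\|m-n\|_1\le1}(1-x_m)$. The probability of a transfer from $n$ to $n+e$ is the polynomial
$$P_e(n)\,\frac{x_n}{1-x_n}\,\Pi_{n+e}.\tag{17}$$
Conditions (A1) and (A2) are immediate.

For constant $b$ and $c=0$, with $n'=n+e_i$, the net current is
$$b^i\Big(\frac{\Pi_{n'}}{1-x_n}-\frac{\Pi_n}{1-x_{n'}}\Big)+b^i(\Pi_n-\Pi_{n'}).$$
When $d\ge2$, the first two monomials in the variables $1-x_m$ are mirror images but not translates of each other. The sum of the current over a torus is then not identically zero, so the current is not a discrete gradient.

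### B. Continuum Model in Any Dimension

Expanding (17), with $\bar c^{\,i}=c^{-e_i}-c^{e_i}$, turns (2) into
$$\dot z=\sum_i\partial_i\Big[b^i(1-z)^{2d-1}\big(1+(2d+1)z\big)\partial_iz+(\partial_ib^i+\bar c^{\,i})\,z(1-z)^{2d}\Big]+g.\tag{18}$$
For $d=1,2$ these are the equations found in [1], with the arrival term included.

**Proposition 1.** Suppose that (18), with zero boundary values, has a solution $z\in C^3([0,T]\times\mathcal D)$ with $0\le z<1/(2d-1)$. Then Theorems 1 and 2 hold for the network.

*Proof.* Let $\mathcal B\xi(n)=\sum_{\|m-n\|_1\le1}\xi(m)$. By (17), the linearized current at the constant state $\rho$ is $-\bar b^i(1-\rho)^{2d-1}\nabla_i(\xi+\rho\mathcal B\xi)$. Therefore
$$\hat{\mathcal L}(\omega)=-(1-\rho)^{2d-1}\Big[1+\rho\Big(1+2\sum_i\cos\omega_i\Big)\Big]\sum_i2\bar b^i(1-\cos\omega_i).$$
The minimum of the bracket is $1-(2d-1)\rho$. Thus (A4) holds if and only if $\max z<1/(2d-1)$. ∎

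For $d=1$, stability adds no restriction beyond $z<1$. For $d=2$ and $\rho>1/3$, the checkerboard mode $\omega=(\pi,\pi)$ of the linearized scheme grows, although (18) remains parabolic. We make no claim about the chain in that regime.

### C. The Necessary Buffer Size

**Proposition 2.** Suppose that the network satisfies (A3) with $z\not\equiv0$. There is $c_1>0$ such that, uniformly for $1\le M\le N^4$, with probability tending to one,
$$\max_{k\le K_N,\ n\in V}|X(k,n)/M-z_N(k,n)|\ge c_1\min\big(1,\sqrt{\log N/M}\big).$$

*Proof.* Choose an interior node $n$ and a time interval of fixed positive length such that $z$ is bounded away from $0$ and $1$ near $n\,ds$ during that interval. Let $\epsilon$ be a small number chosen below, and let $k_*$ be the first time at which the error exceeds $\epsilon$.

During the interval put $\zeta_k=F_k(n)-f(x(k))(n)$ for $k<k_*$, and use independent random signs for $k\ge k_*$. These are martingale differences. Their conditional variances are bounded below, and their conditional fourth moments are bounded above. A sum of $m$ consecutive terms therefore has conditional second moment at least a constant times $m$ and fourth moment at most $Cm^2$. By the Paley–Zygmund inequality, it exceeds $c_2\sqrt m$ with conditional probability at least $c_3$, for constants $c_2,c_3\in(0,1)$.

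Set
$$q=\min\big(M,\lfloor\log N/\log(1/c_3)\rfloor\big),\qquad m=\lfloor M/q\rfloor .$$
A sum of $qm\le M$ consecutive terms exceeds $c_2\sqrt{qM/2}$ with conditional probability at least $c_3^q\ge1/N$. The time interval contains at least a constant times $N^2$ disjoint windows of $M$ steps. So, with probability tending to one, such a sum occurs.

If $k_*>K_N$, then (1), (3), and Lemma 2 bound every such sum by $CM(\epsilon+N^{-3})$. Take $\epsilon=c_4\sqrt{q/M}$ with $c_4$ small. Since $M\le N^4$, the two bounds are incompatible for large $N$. ∎

Under the assumptions of both propositions, the error has exact order $\sqrt{\log N/M}$ throughout $(\log N)^{1300}\le M\le N^2\log N$. It is $O(1/N)$ in probability if and only if $\liminf M/(N^2\log N)>0$. In particular, the scaling $M=N^3$ used in the simulations of [1] gives the rate $O(1/N)$. No sequence of buffer sizes gives uniform convergence unless $M/\log N\to\infty$.

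## V. Conclusion and Future Work

For local, analytic, reflection-symmetric protocols on a cube with a smooth and stable continuum solution, a polylogarithmic buffer size suffices for uniform convergence to the PDE. For the wireless sensor network we also determined the order of the stochastic error.

The gap between the necessary size $\log N$ and the sufficient size $(\log N)^{1300}$ remains open. Other open questions are the behavior of the network above the level $1/(2d-1)$ and the extension to curved domains, where odd reflection is not available.
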